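# Hybridized backstepping with a single Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear systems in which input-dependent perturbations obstruct backstepping. Stein Shiromoto, Andrieu and Prieur proposed to stabilize them globally by switching, with hysteresis, between a continuous controller and a local hybrid one. They assume bounds on the perturbations that are uniform in the input, and a local controller that works on a sublevel set containing a certain compact set. We give a short, self-contained proof of their theorem under the same assumptions. It uses one explicit feedback formula, with no gain to tune, and one Lyapunov function for the whole closed loop. The upper switching threshold may be arbitrarily close to the level of that sublevel set. The original statement takes it equal to that level. We show that this endpoint can fail, and determine exactly when it is admissible.

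## 1 Introduction

Backstepping [3] builds a stabilizer by cancelling unwanted terms in the derivative of a Lyapunov function. When these terms depend on the input, the cancellation becomes an implicit equation. Stein Shiromoto, Andrieu and Prieur [1, Theorem 1] avoid this equation with a hybrid feedback: a continuous controller brings the state near a compact set $\mathbf A$, where a given local controller takes over.

Their proof first makes $\mathbf A$ globally practically stable. A weight in the backstepping function is tuned so that a sublevel set lies close to $\mathbf A$. Cancellation and nonlinear damping then give a large attracting set, and a second gain, chosen from a Lipschitz estimate on that set, shrinks it. Finally, the switches are examined case by case. The only other proof we know, in the conference version [2] for a continuous local controller, follows the same route.

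The proof given here needs none of these steps. It rests on two observations.

- The global controller is never active near $\mathbf A$. It therefore suffices that the *unweighted* backstepping function $W$ decrease outside a neighborhood of $\mathbf A$, and one formula achieves this.
- The function $W$ can be rescaled to take all its values *between the two switching thresholds*. Every switch between the two controllers then lowers the active Lyapunov function.

The underlying tools are classical. Our feedback is a variant of Sontag's formula [4] and of the min-norm controllers of Freeman and Kokotović [5]. Design from a rough bound on a Lyapunov derivative is developed by Teel and Praly [6]. The switching logic is that of [1], which builds on Prieur [7]. Sanfelice and Prieur [8] point out that the global controller need not stabilize its target. Ordered families of Lyapunov functions appear in [9], and our final convergence argument is the usual one for hybrid systems [10]. The contribution of this note is to combine these ideas into a direct proof.

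Section 2 gives the setting and Section 3 the results. Section 4 contains two examples, one of which shows that the statement in [1] needs a small correction at the upper threshold. The proofs are in Section 5, and Section 6 concludes.

**Notation.** We write $[s]_+=\max\{s,0\}$ and $\Omega_c(V)=\{x:V(x)<c\}$. The closure of a set $S$ is $\overline S$. The gradient of $V$ is $\partial V$, and $L_fV=\partial V\cdot f$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$. A nonnegative continuous function is *proper* if its closed sublevel sets are compact.

## 2 Problem statement

### A. Class of systems

As in [1], the system is

$$
\begin{cases}\dot x_1=f_1(x_1,x_2)+h_1(x_1,x_2,u),\\ \dot x_2=f_2(x_1,x_2)\,u+h_2(x_1,x_2,u),\end{cases}\tag{1}
$$

with state $x=(x_1,x_2)\in\mathbb R^{n-1}\times\mathbb R$ and input $u\in\mathbb R$. The four functions are locally Lipschitz, $f_1,h_1,h_2$ vanish at the origin, and $f_2$ vanishes nowhere. We abbreviate (1) as $\dot x=f_h(x,u)$.

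### B. Preliminaries

A *hybrid feedback law* is given by a finite set $Q$ and the following data for each $q\in Q$:

- closed sets $\mathscr C_q$ and $\mathscr D_q$ whose union is $\mathbb R^n$;
- a continuous feedback $\varphi_q$;
- a map $g_q:\mathscr D_q\rightrightarrows Q$ with nonempty values and closed graph.

The closed loop is

$$
\begin{cases}\dot x=f_h(x,\varphi_q(x)),\quad \dot q=0,&x\in\mathscr C_q,\\ x^+=x,\quad q^+\in g_q(x),&x\in\mathscr D_q.\end{cases}\tag{2}
$$

Solutions are parametrized by the elapsed time $t$ and the number $j$ of jumps [10]. They need not be unique, and on $\mathscr C_q\cap\mathscr D_q$ they may either flow or jump. A solution is *maximal* if it cannot be extended, and *complete* if $t+j$ is unbounded on its domain.

The origin, meaning the set $\{0\}\times Q$, is *globally asymptotically stable* if it is Lyapunov stable and every maximal solution is complete and satisfies $x(t,j)\to0$ as $t+j\to\infty$.

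### C. Assumptions

The three assumptions are those of [1].

**Assumption 1 (Local hybrid controller).** There are a hybrid feedback law $(\mathscr C^\ell_p,\mathscr D^\ell_p,\varphi^\ell_p,g^\ell_p)_{p\in\hat Q}$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$, a constant $c_\ell>0$, and $\mathcal C^1$ functions $V^\ell_p$ with $\alpha_1(\|x\|)\le V_p^\ell(x)\le\alpha_2(\|x\|)$ on $\mathbb R^n$, such that, whenever $0<V^\ell_p(x)<c_\ell$,

$$
L_{f_h}V^\ell_p(x,\varphi_p^\ell(x))<0\qquad\text{if }x\in\mathscr C_p^\ell,\tag{3}
$$

$$
V^\ell_{p^+}(x)<V^\ell_p(x)\qquad\text{if }x\in\mathscr D^\ell_p\text{ and }p^+\in g^\ell_p(x).\tag{4}
$$

**Assumption 2 (Bounds).** There are $\mathcal C^1$ functions $V_1,\psi_1:\mathbb R^{n-1}\to\mathbb R$, with $V_1$ positive definite and proper, a locally Lipschitz $\alpha\in\mathcal K_\infty$, a continuous $\Psi:\mathbb R^n\to\mathbb R$, and constants $0<\varepsilon<1$ and $M>0$, such that, for all $(x,u)$:

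- a) $L_{f_1}V_1(x_1,\psi_1(x_1))\le-\alpha(V_1(x_1))$;
- b) $\|h_1(x,u)\|\le\Psi(x)$ and $L_{h_1}V_1(x_1,\psi_1(x_1),u)\le(1-\varepsilon)\alpha(V_1(x_1))+\varepsilon\alpha(M)$;
- c) $\|\partial_{x_2}h_1(x,u)\|\le\Psi(x)$;
- d) $|h_2(x,u)|\le\Psi(x)$.

**Assumption 3 (Inclusion).** For every $p\in\hat Q$, one has $V_p^\ell<c_\ell$ on the compact set

$$
\mathbf A=\{x:\ V_1(x_1)\le M,\ x_2=\psi_1(x_1)\}.
$$

## 3 Results

Set

$$
z=x_2-\psi_1(x_1),\qquad W(x)=V_1(x_1)+\tfrac12z^2 .
$$

The function $W$ is $\mathcal C^1$ and proper. Define also the continuous function

$$
\begin{aligned}
b(x)={}&L_{f_1}V_1(x)+(1-\varepsilon)\alpha(V_1(x_1))+\varepsilon\alpha(M)+\|\partial V_1(x_1)\|\,\Big|\int_{\psi_1(x_1)}^{x_2}\Psi(x_1,s)\,ds\Big|\\
&+|z|\,\Big(\Psi(x)+\|\partial\psi_1(x_1)\|\big(\|f_1(x)\|+\Psi(x)\big)\Big).
\end{aligned}\tag{5}
$$

**Proposition 1.** *Under Assumption 2, let $d:\mathbb R^n\to\mathbb R_{\ge0}$ be a continuous function that is positive on $\mathbf A$. Then*

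$$
\varphi_g(x)=-\frac{z}{f_2(x)}\cdot\frac{1+|b(x)|}{z^2+[-b(x)]_++d(x)}\tag{6}
$$

*is well defined and continuous on $\mathbb R^n$, and $L_{f_h}W(x,\varphi_g(x))<0$ wherever $d(x)=0$.*

By Assumption 3, we can choose thresholds $\tilde c$ and $c$ with

$$
\max_{p\in\hat Q}\max_{x\in\mathbf A}V_p^\ell(x)<\tilde c<c\le c_\ell .\tag{7}
$$

We use the feedback (6) with

$$
d(x)=\Big[\tilde c-\max_{p\in\hat Q}V_p^\ell(x)\Big]_+ ,\tag{8}
$$

which is positive on $\mathbf A$.

The hybrid feedback law $\mathbb K$ has $Q=\{1,2\}\times\hat Q$, and we call the first component of $q$ the *mode*. Its feedbacks are $\varphi_{1,p}=\varphi_p^\ell$ and $\varphi_{2,p}=\varphi_g$. Its sets are

$$
\begin{aligned}
\mathscr C_{1,p}&=\overline{\Omega_c(V_p^\ell)}\cap\mathscr C_p^\ell,&\qquad
\mathscr D_{1,p}&=\big(\overline{\Omega_c(V_p^\ell)}\cap\mathscr D_p^\ell\big)\cup\{V_p^\ell\ge c\},\\
\mathscr C_{2,p}&=\{V_p^\ell\ge\tilde c\},&
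\mathscr D_{2,p}&=\overline{\Omega_{\tilde c}(V_p^\ell)} .
\end{aligned}\tag{9}
$$

Its jump maps allow exactly the following transitions:

- (J1) $(1,p)\to(1,p^+)$ with $p^+\in g_p^\ell(x)$, when $x\in\overline{\Omega_c(V_p^\ell)}\cap\mathscr D_p^\ell$;
- (J2) $(1,p)\to(2,p)$, when $V_p^\ell(x)\ge c$;
- (J3) $(2,p)\to(1,p)$, when $x\in\overline{\Omega_{\tilde c}(V_p^\ell)}$.

These maps have closed graphs, and $\mathscr C_q\cup\mathscr D_q=\mathbb R^n$ for every $q$. For $c=c_\ell$ this is the switching logic of [1, Theorem 1]. The jump map is left unspecified there at boundary points of $\Omega_c(V_p^\ell)$ outside $\mathscr D_p^\ell$, where we use (J2).

Finally, let

$$
\Sigma=\{(x,1,p):\ p\in\hat Q,\ V_p^\ell(x)=c\}.
$$

**Theorem 1.** *Under Assumptions 1–3, let $\tilde c$ and $c$ satisfy (7), and consider (1) in closed loop with $\mathbb K$.*

*(i) If $c<c_\ell$, the origin is globally asymptotically stable.*

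*(ii) If $c=c_\ell$, the origin is globally asymptotically stable if and only if no complete solution stays in $\Sigma$. This condition holds, in particular, if (3) and (4) remain valid where $V_p^\ell(x)=c_\ell$.*

**Remark 1.** Theorem 1 of [1] is stated with $c=c_\ell$ and no condition on $\Sigma$. Read literally it is false, because Assumption 1 gives no decrease on that level set (see Section 4.2). There are two natural repairs, and both are proved here.

- One may lower $c_\ell$ by an arbitrarily small amount, which preserves Assumptions 1–3. This is part (i), so global stabilization needs no additional hypothesis.
- One may require decrease on the closed sublevel set, as [2] does. This is covered by part (ii).

Moreover, the condition in (ii) involves neither $\varphi_g$ nor $\tilde c$. Hence our choice yields the literal conclusion of [1] whenever any choice does.

## 4 Illustration

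### 4.1 Construction of the global controller

For $\theta>0$, the example of [1] is

$$
\dot x_1=x_1+x_2+\theta\big[x_1^2+(1+x_1)\sin u\big],\qquad\dot x_2=u .\tag{10}
$$

As observed there, Assumption 2 holds for any $K>3\theta/2$ with

$$
V_1=\tfrac12x_1^2,\quad \psi_1=-(1+K)x_1-\theta x_1^2,\quad \alpha(s)=2Ks,\quad \Psi=\theta(1+|x_1|),
$$

$\varepsilon=1-3\theta/(2K)$ and $M=\theta/(4K\varepsilon)$. With $m=x_1+(1+K+2\theta x_1)z$, we have

$$
L_{f_h}W=m\big(z-Kx_1+\theta(1+x_1)\sin u\big)+zu .
$$

The proof of Proposition 1 uses only the continuity of $b$ and the inequalities (11) and (12) below. We may therefore replace (5) by

$$
b=m(z-Kx_1)+\theta\,|m(1+x_1)| .
$$

Inequality (11) is immediate, and (12) follows from $|x_1(1+x_1)|\le(1+3x_1^2)/2$. For any local controller satisfying Assumptions 1 and 3, formulas (6)–(9) with $c<c_\ell$ then give a global stabilizer of (10).

### 4.2 The endpoint $c=c_\ell$

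Consider $\dot x_1=-x_1$, $\dot x_2=u$. Assumption 2 holds with $V_1=x_1^2$, $\psi_1=0$, $\alpha(s)=s$, $\Psi=0$ and $\varepsilon=M=1/2$. Take a single local controller, with

$$
\varphi^\ell=-x_2(1-x_2^2),\quad\mathscr C^\ell=\mathbb R^2,\quad\mathscr D^\ell=\emptyset,\quad V^\ell=\|x\|^2,\quad c_\ell=1 .
$$

The derivative of $V^\ell$ is $-2x_1^2-2x_2^2(1-x_2^2)$, which is negative for $0<\|x\|<1$. Also $V^\ell\le1/2$ on $\mathbf A$. Thus Assumptions 1 and 3 hold.

For $c=c_\ell$, however, the constant solution $x=(0,1)$ flows forever in mode 1, whatever $\varphi_g$ and $\tilde c$ are.

## 5 Proofs

### 5.1 Proof of Proposition 1

Differentiating $W$ along (1) gives

$$
L_{f_h}W=L_{f_1}V_1+L_{h_1}V_1+z\big(h_2-\partial\psi_1\cdot(f_1+h_1)\big)+zf_2u .
$$

By item c) of Assumption 2,

$$
\|h_1(x_1,x_2,u)-h_1(x_1,\psi_1(x_1),u)\|\le\Big|\int_{\psi_1(x_1)}^{x_2}\Psi(x_1,s)\,ds\Big| .
$$

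Together with items b) and d), this gives

$$
L_{f_h}W(x,u)\le b(x)+zf_2(x)u\qquad\text{for all }(x,u).\tag{11}
$$

By item a),

$$
b(x)\le\varepsilon\big(\alpha(M)-\alpha(V_1(x_1))\big)\qquad\text{when }z=0.\tag{12}
$$

So if $z=0$ and $b(x)\ge0$, then $x\in\mathbf A$ and $d(x)>0$. The denominator in (6) therefore never vanishes, and $\varphi_g$ is continuous.

Now let $d(x)=0$ and $u=\varphi_g(x)$. If $b(x)<0$, the right side of (11) is negative because $zf_2u\le0$. If $b(x)\ge0$, then $zf_2u=-(1+b(x))$, and the right side equals $-1$. ∎

### 5.2 Proof of Theorem 1

**The Lyapunov function.** Define

$$
U(x,1,p)=V_p^\ell(x),\qquad U(x,2,p)=c-\frac{c-\tilde c}{2+W(x)} .\tag{13}
$$

In mode 2 we have $\tilde c<U<c$, and $U\to c$ as $\|x\|\to\infty$. Hence $\{U=c\}=\Sigma$, the set $\{U\le\tilde c\}$ lies in mode 1, and $\{U\le r\}$ is compact for every $r<c$.

Both changes of mode lower $U$. Indeed, (J2) takes it from a value $\ge c$ to a value $<c$, and (J3) takes it from a value $>\tilde c$ to a value $\le\tilde c$.

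On $\{0<U<c\}$, the jumps (J1) lower $U$ by (4), and $\dot U<0$ at every point of the flow set. The latter is (3) in mode 1. In mode 2 it follows from Proposition 1, since $d=0$ on $\mathscr C_{2,p}$.

Where $U=0$, we have $\dot U=0$ because $U$ is minimal, and jumps keep $U=0$. Thus, once $U<c$ along a solution, $U$ never increases again.

**Stability.** Let $\alpha_2(\|x(0,0)\|)<\tilde c$. The solution either starts in mode 1 or can only jump to it. From then on $U\le\alpha_2(\|x(0,0)\|)<\tilde c$. So the solution remains in mode 1, and $\alpha_1(\|x(t,j)\|)\le\alpha_2(\|x(0,0)\|)$.

**Completeness.** On each interval of flow, $x$ and hence $\dot x$ are bounded: the set $\mathscr C_{1,p}$ is compact, and the proper function $W$ decreases in mode 2. A maximal solution that is not complete would therefore have a final point $(x,q)$. If $x\in\mathscr D_q$, a jump extends it. Otherwise $x$ lies in the open set $\mathbb R^n\setminus\mathscr D_q\subset\mathscr C_q$, and Peano's existence theorem extends it by a flow. So all maximal solutions are complete.

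**Convergence.** Take a complete solution that does not stay in $\Sigma$. Where $U>c$, the only possible move is (J2). Hence at some time $U$ takes a value $r<c$.

Let $s>0$. The set $\{s\le U\le r\}$ is compact, while the flow sets and the graphs of the jump maps are closed. There is thus $\delta>0$ such that, on this set, $\dot U\le-\delta$ during flows and each jump lowers $U$ by at least $\delta$. A complete solution cannot remain there, so eventually $U<s$. Therefore $U\to0$. In particular, the solution ends in mode 1, where $\alpha_1(\|x\|)\le U$, and $x\to0$.

**The level set $\Sigma$.** On $\Sigma$ we have $\alpha_2(\|x\|)\ge c$, so a solution staying there does not tend to the origin. Global asymptotic stability is therefore equivalent to the absence of complete solutions in $\Sigma$.

If (3) and (4) hold where $V_p^\ell=c$, then every flow or jump from $\Sigma$ lowers $U$, so no such solution exists. For $c<c_\ell$, they hold there by Assumption 1. This proves (i) and (ii). ∎

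**Remark 2.** Practical stabilization of $\mathbf A$ under Assumption 2 [1, Proposition 1] was not needed, but it follows from the same formula. For an integer $k\ge1$, put $W_k=V_1+kz^2/2$, multiply the second line of (5) by $k$, and take $d=[M+1/k-W_k]_+$.

Then $L_{f_h}W_k\le b+kzf_2u$. As in Section 5.1, the feedback (6) makes this negative wherever $W_k\ge M+1/k$. So the set $\{W_k\le M+1/k\}$ is globally asymptotically stable. These compact sets decrease to $\mathbf A$, and hence lie in any given neighborhood of $\mathbf A$ for large $k$.

## 6 Conclusion

Under the assumptions of [1], the feedback (6) and the hysteresis (9) globally stabilize the origin for all thresholds in (7) with $c<c_\ell$. At $c=c_\ell$, the only obstruction is a complete solution trapped on the switching level set. The single function (13) accounts for both controllers and for the switches between them, so the proof requires neither gain tuning nor an intermediate attractor.
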